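# Limits of Computing Satisfiability Bounds in Bounded-Parameter Markov Decision Processes with Narrow Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how narrow the intervals of a bounded-parameter Markov decision process (BMDP) must be for the extreme probabilities of an ω-regular property to be computed efficiently. We assume that every possible transition has a positive lower bound. Uncertainty is measured by the *width* $W$, a sum of logarithms of ratios between upper and lower bounds.

Suppose the unknown probabilities are constant in time and the property is fixed. The polynomial-time algorithm of Weininger, Meggendorfer and Křetínský, run on the product with an automaton, then approximates the upper bound with error $O(W)$. We give a property for which this error can be improved by at most a constant factor, unless P = NP.

For interval Markov chains, we give a randomized algorithm with error $\delta$ and running time $2^{O(W^2/\delta)}\cdot\mathrm{poly}$. Under the gap exponential time hypothesis, neither $W^2$ nor $1/\delta$ can be lowered in the exponent, and the best polynomial-time error on $n$ states has order $W^2/\log n$.

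Finally, for Rabin acceptance on the states of a BMDP, we compute the lower bound exactly in time $e^W\cdot\mathrm{poly}$. A polynomial dependence on $W$ would put simple stochastic games in P.

## I. Introduction

A *bounded-parameter Markov decision process* (BMDP) [2] gives an interval for each transition probability. Without a controller, it is an *interval Markov chain* (IMC). In the *uncertain* interpretation, each probability is an unknown constant. In the *adversarial* interpretation, it may be chosen anew at every step. Intervals that come from measurements shrink as data accumulate, and in the limit the model is an ordinary MDP, which can be analysed in polynomial time. We ask at which point the analysis becomes easy.

In [1], Weininger, Meggendorfer and Křetínský extend work of Dutreix and Coogan [3] from IMC to BMDP with a Rabin condition on the states. They compute the upper satisfiability bound in polynomial time and the lower bound by solving a stochastic game. Other ω-regular properties are handled by a product with an automaton. Their appendix warns that the product does not preserve the uncertain interpretation, because copies of one transition may receive different probabilities. This leaves two things to improve: the error of the product and the cost of the game.

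We determine the order to which the error in the upper bound can be reduced in polynomial time. With a controller, it stays linear in the width $W$, unless P = NP. Without a controller, it can be reduced to order $W^2/\log n$, and under the gap exponential time hypothesis (Gap-ETH) no further. As for the game, polynomially many MDP computations replace it when $W=O(\log n)$, while width $n^\alpha$ suffices to encode simple stochastic games for every $\alpha>0$. All our algorithms require positive lower bounds on the possible transitions.

The main idea is that the log-odds of acceptance in an IMC are a difference of two convex functions of the log-probabilities. A sample of $O(W^2/\delta)$ transitions, with one guessed bit for each, gives a nearly optimal tangent to the first function. What remains is a convex problem. For the matching lower bound, we build a chain in which all first-order effects of the uncertainty cancel and the second-order effects encode a maximum cut.

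*Further related work.* For IMC in the uncertain interpretation and unambiguous automata, exact model checking is NP-hard and in PSPACE [4]. In the adversarial interpretation, the parity threshold problem for polytopic uncertainty is in NP ∩ coNP and at least as hard as stochastic parity games [5]. Turn-based stochastic mean-payoff games, which include simple stochastic games, have a recent quasipolynomial algorithm [6]. Policy iteration for $L_\infty$ uncertainty is strongly polynomial at a fixed discount factor [7]. The iteration in Section IV-B is essentially the one of [8], and our contribution there is the bound on its length.

We use several known ideas:

- perturbation bounds from spanning forests [9], [10];
- convergence rates from ratios of visit frequencies [11];
- guessing a solution on a random sample [12];
- linearizing one part of a difference of convex functions, used as a local method for parametric MDP in [13];
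- comparing two rare events by repeating an experiment [14].

A related Gap-ETH-tight trade-off between time and error is known for the free energy of Ising models [15].

*Organization of the paper.* Section II fixes notation and Section III states the problem. Section IV contains the algorithms and lower bounds. Section V works through an example, and Section VI concludes.

## II. Preliminaries

We write $\operatorname{logit}(x)=\ln\frac{x}{1-x}$. Its inverse is $\frac14$-Lipschitz. Randomized algorithms must succeed with probability at least $2/3$.

### A. Bounded-parameter Markov decision processes

A BMDP $\mathcal B$ has $n$ states, one of them initial, and a finite nonempty set of actions in each state. It has rational bounds $l(s,a,t)\le u(s,a,t)$ on the transition probabilities, and encoding length $|\mathcal B|$. An MDP $M$ is *consistent* with $\mathcal B$, written $M\in\mathcal B$, if it respects these bounds. We assume that such an MDP exists.

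Policies may use the history and randomize. A *positional* policy fixes one action per state. An IMC has one action per state.

An objective is given in one of two ways.

- *Acceptance on states.* There are pairs $(F_i,I_i)$ of state sets. A path is accepted if, for some $i$, it visits $F_i$ finitely often and $I_i$ infinitely often.
- *Labelled model.* Each state carries a letter. A path is accepted if its word lies in a language $L$, given by a deterministic Rabin automaton $\mathcal A$ with $q$ states.

The product $\mathcal B\otimes\mathcal A$ has $q$ copies of each state of $\mathcal B$, and its acceptance is on states.

An *end component* is a set of states and actions that is strongly connected and closed under transitions. Maximal ones are called MECs. An end component is *accepting* if it avoids $F_i$ and meets $I_i$ for some $i$.

**Definition 1.** A BMDP is *stable* [8] if $u(s,a,t)>0$ implies $l(s,a,t)>0$. Its *width* is then
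$$W=\sum_s\ \max_a\sum_{t:\,u(s,a,t)>0}\ln\frac{u(s,a,t)}{l(s,a,t)} .$$

All MDP consistent with a stable BMDP have the same graph. The product has width at most $qW$.

Our lower bounds use a special form of uncertainty. An *$\varepsilon$-coin*, for $0<\varepsilon\le\frac14$, is an action with two successors, each with the interval $[\frac12-\varepsilon,\frac12+\varepsilon]$. It contributes $2\ln\rho$ to the width, where
$$\rho=\frac{1+2\varepsilon}{1-2\varepsilon}.$$
In an *$\varepsilon$-coin model*, every action is either exactly known or an $\varepsilon'$-coin with $\varepsilon'\le\varepsilon$. Such a model has $W=O(\varepsilon n)$.

### B. Forests

Consider a finite Markov chain that almost surely reaches a set $Z$ of absorbing states. A *forest with roots $Z'$* selects one outgoing transition for each state outside $Z'$, without forming a cycle. Its weight is the product of the selected probabilities.

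**Fact 1** ([9], [16]). Let $F$ be the total weight of the forests with roots $Z$.

1. $F=\det(I-P)$, where $P$ is the transition matrix on the states outside $Z$.
2. The probability of moving from $s$ to $z\in Z$ eventually is $1/F$ times the weight of the forests with roots $Z$ in which $s$ leads to $z$.
3. The expected number $N(s,t)$ of visits to $t\notin Z$ from $s$ is $1/F$ times the weight of the forests with roots $Z\cup\{t\}$ in which $s$ leads to $t$.

### C. Hard problems

A *simple stochastic game* has a winning sink, a losing sink, and maximizing, minimizing and fair random vertices with two successors each. Both players have optimal positional strategies. The problem is to decide whether the value exceeds $\frac12$. We may assume that the game is *stopping*, meaning that a sink is reached almost surely under all strategies [17].

An instance of $\mathrm{GapCut}(D,\gamma)$ consists of an integer $0\le K\le m$ and a loopless multigraph with $m$ edges and all degrees between $1$ and $D$. Let $\mathrm{mc}$ be the size of its maximum cut. The task is to distinguish $\mathrm{mc}\ge K+\gamma m$ from $\mathrm{mc}\le K-\gamma m$.

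Gap-ETH [18] asserts the following for some $c,\gamma>0$. No randomized algorithm with time $O(2^{cN})$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates a $\gamma$-fraction of the clauses.

The gap-preserving reductions from 3-SAT to bounded-degree maximum cut, by clause gadgets and expander replacement [19], have linear size. With the PCP theorem [20], they give the following.

**Fact 2.** There is a constant $D$ such that:

1. $\mathrm{GapCut}(D,\gamma)$ is NP-hard for some $\gamma\in(0,1)$.
2. Under Gap-ETH, there are $c>0$ and $\gamma\in(0,1)$ such that $\mathrm{GapCut}(D,\gamma)$ has no randomized algorithm with time $O(2^{cm})$.

## III. Problem Statement

As in [1], we want the upper and lower *satisfiability bounds*
$$\hat P(\mathcal B)=\sup_\pi\sup_{M\in\mathcal B}\Pr\nolimits^\pi_M[\text{accept}],\qquad \check P(\mathcal B)=\sup_\pi\inf_{M\in\mathcal B}\Pr\nolimits^\pi_M[\text{accept}].$$
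For a labelled model we write $\hat P(\mathcal B,L)$ and $\check P(\mathcal B,L)$. Here $M$ ranges over the MDP consistent with the original system, so all copies of a transition in the product have the same probability. Errors are additive.

Table I lists what our results give for $\varepsilon$-coin models with $n$ states. In the last two rows, the algorithms work for every fixed property and hardness holds for one particular property.

**Table I. Thresholds for the half-width $\varepsilon$**

| Problem | Polynomial time | Hard |
|---|---|---|
| $\check P$, BMDP, acceptance on states | exactly, for $\varepsilon=O(\log n/n)$ | as hard as simple stochastic games for $\varepsilon=n^{\alpha-1}$, any $\alpha\in(0,1)$ |
| $\hat P$ or $\check P$, labelled IMC | any constant error (randomized), for $\varepsilon=O(\sqrt{\log n}/n)$ | error $\frac13$, whenever $\varepsilon n/\sqrt{\log n}\to\infty$ (Gap-ETH) |
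| $\hat P$, labelled BMDP | error $o(1)$, for $\varepsilon=o(1/n)$ | error $\frac13$ is NP-hard for $\varepsilon=C/n$, with $C$ a constant |

## IV. Solution approach

### A. The error of the product

Let $\mathcal B$ be stable, with acceptance on states. Its end components do not depend on the chosen probabilities, so we can form the usual MEC quotient $\mathcal B^\circ$ in polynomial time [21].

Each MEC becomes one state and keeps the actions that may leave it. It also gets a new action. This action leads to a sink $\top$ if the MEC contains an accepting end component, and to a sink $\bot$ otherwise. The bounds of merged successors are added.

The distributions allowed by the added bounds are exactly the images of the original ones. Hence the MDP consistent with $\mathcal B^\circ$ are the quotients of those consistent with $\mathcal B$. The optimal acceptance probability of an MDP equals the optimal probability of reaching $\top$ in its quotient, and the only end components of the quotient are the sinks [21]. The width does not increase, because $\sum_t u_t/\sum_t l_t\le\max_t u_t/l_t$.

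**Lemma 1.** Fix a positional policy and let $M,M'\in\mathcal B^\circ$. The matrices of expected visits satisfy $N'\le e^W N$ entrywise. The odds of reaching $\top$ differ by a factor of at most $e^W$.

*Proof.* For a non-sink state $s$, let $a_s\ge1\ge b_s$ be the largest and smallest ratio $p'(s,t)/p(s,t)$ over its successors. If $a_s\ne b_s$, they are attained at different successors $t,t'$, and $a_s/b_s\le (u_t/l_t)(u_{t'}/l_{t'})$. Thus $\prod_s a_s/b_s\le e^W$.

Passing from $M$ to $M'$ multiplies every forest weight by a number between $\prod_s b_s$ and $\prod_s a_s$. By Fact 1, both quantities are ratios of sums of forest weights. ∎

**Corollary 1.** For a stable labelled BMDP and any $M\in\mathcal B$,
$$\sup_\pi\Pr\nolimits_M^\pi[L]\ \le\ \hat P(\mathcal B,L)\ \le\ \hat P(\mathcal B\otimes\mathcal A)\ \le\ \sup_\pi\Pr\nolimits_M^\pi[L]+\frac{qW}{4}.$$

*Proof.* The first inequality is the definition. The second holds because every MDP consistent with $\mathcal B$ gives one consistent with the product. For the third, take any MDP consistent with the product and an optimal positional policy of its quotient. Lemma 1 compares it with the quotient of $M\otimes\mathcal A$, and the log-odds differ by at most $qW$. ∎

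The algorithm of [1] computes $\hat P(\mathcal B\otimes\mathcal A)$, so its error is $O(W)$ for a fixed property. Section V shows that this order is attained even on IMC.

### B. Acceptance on states

To compute the lower bound, we improve the choices of the environment in $\mathcal B^\circ$. We use only *corner MDP*, in which each distribution is a vertex of its interval polytope.

1. Choose any corner MDP $M_0$.
2. Given $M_k$, compute by linear programming the vector $v_k$ of optimal probabilities of reaching $\top$.
3. Define $M_{k+1}$ by choosing, for every action, a vertex $p$ that minimizes $p\cdot v_k$. It is found by giving the free probability mass to the successors in increasing order of $v_k$.
4. Repeat until $v_{k+1}=v_k$.

**Theorem 1.** For a stable BMDP with acceptance on states, this procedure computes $\check P(\mathcal B)$, an optimal policy and a worst-case MDP in time $e^W\cdot\mathrm{poly}(|\mathcal B|)$. The value is the same in the adversarial interpretation.

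*Proof.* Let $\pi$ be a positional policy that is optimal in $M_{k+1}$ from every state. Let $P$ and $N$ be its transition and visit matrices there, and put $r=v_k-Pv_k$.

By Step 3, $(Pv_k)(s)$ is at most the expectation of $v_k$ under the action $\pi(s)$ in $M_k$. That expectation is at most $v_k(s)$. Hence $r\ge0$, and on the non-sink states
$$v_k-v_{k+1}=Nr\ \ge\ r\ \ge\ 0. \tag{1}$$
There are finitely many corner MDP, so the procedure stops. Let $M^*$ be the last MDP and $v^*$ its value vector.

*Correctness.* In the last iteration, (1) gives $r=0$. By Step 3, every distribution $p$ allowed for the action $\pi(s)$ then satisfies $p\cdot v^*\ge v^*(s)$.

Lift $\pi$ to $\mathcal B$ as follows. Inside a MEC, play its actions uniformly until the selected action is available. If the action to $\top$ is selected, move in the same way to an accepting end component and play its actions uniformly forever. If the action to $\bot$ is selected, play arbitrarily.

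All possible transitions have probability bounded away from zero. So these moves succeed almost surely, and the quotient path reaches a sink almost surely, even if the probabilities change at every step. Along the quotient path, $v^*$ is a bounded submartingale. The lifted policy therefore guarantees $v^*$. Conversely, no policy exceeds $v^*$ in a preimage of $M^*$.

*Running time.* Return to an arbitrary iteration. Let $P^*$, $N^*$ and $z$ be the transition matrix, visit matrix and value vector of $\pi$ in $M^*$. We have $z\le v^*$, and Step 3 gives $P^*v_k\ge Pv_k$. By Lemma 1 and (1),
$$v_k-v^*\le v_k-z=N^*(v_k-P^*v_k)\le N^*r\le e^WNr=e^W(v_k-v_{k+1}).$$
Thus $0\le v_k-v^*\le(1-e^{-W})^k$ in every coordinate.

By Fact 1, the values of corner MDP are rationals with denominator at most $2^b$, for some $b=\mathrm{poly}(|\mathcal B|)$. Distinct values therefore differ by at least $4^{-b}$, and $v_k=v^*$ after $O(be^W)$ iterations. ∎

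The problem is thus polynomial for $W=O(\log n)$. Extending this to any power of $n$ would solve simple stochastic games.

**Theorem 2.** For every fixed $\alpha\in(0,1)$, simple stochastic games reduce in polynomial time to comparing $\check P(\mathcal B)$ with a rational threshold. Here $\mathcal B$ is an $n^{\alpha-1}$-coin BMDP with a reachability objective.

*Proof.* Take a stopping game with $m$ non-sink vertices, at least one of them minimizing. Under positional strategies, forest weights are multiples of $2^{-m}$ with sum at most 1. So by Fact 1 the value $\mathrm{val}$ is either at most $\frac12$ or at least $\frac12+2^{-m-1}$. The expected duration under positional strategies is at most $m2^m$.

Let $1/\varepsilon$ be a polynomially bounded integer that is at least $\max\{4,(3m^2)^{1/\alpha}\}$, and let $r=m/\varepsilon$. Replace each minimizing vertex by a walk on $\{-r,\dots,r\}$. The walk starts at $0$, has an $\varepsilon$-coin at each inner position, and has the two original successors as its endpoints. Then $1/\varepsilon\le n\le3m^2/\varepsilon$, so $\varepsilon n\le3m^2\le n^\alpha$.

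Every consistent MDP amounts to a randomized strategy of the minimizer. Hence $\check P\ge\mathrm{val}$.

Conversely, bias each walk fully towards the successor chosen by an optimal minimizing strategy. By the gambler's ruin formula, a walk ends on the wrong side with probability $1/(1+\rho^r)\le e^{-4m}$. Take an optimal positional policy of this MDP, and couple its play with the play of the game until the first wrong exit. This gives
$$\check P\le\mathrm{val}+m2^me^{-4m}<\mathrm{val}+2^{-m-1}.$$
So $\mathrm{val}>\frac12$ exactly when $\check P\ge\frac12+2^{-m-1}$. ∎

### C. Improving the error for IMC

Let $\mathcal B$ be a stable labelled IMC with set $E$ of possible transitions. Put $w_e=\ln(u_e/l_e)$, so that $W=\sum_ew_e$. We may assume $W>0$.

The graph of $M\otimes\mathcal A$ is the same for all $M\in\mathcal B$. In each of its bottom components, acceptance has probability 0 or 1, independently of $M$. If only one kind is reachable, both bounds are 0 or both are 1. Assume otherwise, and make the states of the bottom components absorbing.

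By Fact 1, the odds of acceptance under the probability vector $p\in\mathbb R^E$ are $f(p)/g(p)$. Here $f$ sums the weights of the forests in which the initial state leads to an accepting root, and $g$ sums the others. Both are nonzero polynomials with nonnegative coefficients and degree at most $q$ in each variable. With exponentials and logarithms taken coordinatewise, define
$$\varphi(\theta)=\ln f(e^\theta),\qquad\psi(\theta)=\ln g(e^\theta),\qquad h=\varphi-\psi\qquad(\theta\in\mathbb R^E).$$
Both $\varphi$ and $\psi$ are convex, and their partial derivatives lie in $[0,q]$. Our task is to maximize $h(\ln p)$ over the compact set of consistent $p$.

Draw $e_1,\dots,e_k\in E$ independently, choosing $e$ with probability $w_e/W$. For $\sigma\in\{0,1\}^k$, let
$$\theta^\sigma=\ln l+\frac Wk\sum_{i=1}^k\sigma_i\mathbf 1_{e_i},\qquad h_\sigma(\theta)=\varphi(\theta^\sigma)+\langle\nabla\varphi(\theta^\sigma),\theta-\theta^\sigma\rangle-\psi(\theta),$$
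where $\mathbf 1_e$ is a unit vector. The function $h_\sigma$ is concave, satisfies $h_\sigma\le h$, and is $q$-Lipschitz in the $\ell_1$ norm.

The points $\theta^\sigma$ may lie far outside the intervals. Nevertheless, one of them gives a good tangent.

**Lemma 2.** Let $p^*$ be consistent and $\theta^*=\ln p^*$. With probability at least $\frac34$, some $\sigma$ satisfies $h_\sigma(\theta^*)\ge h(\theta^*)-2q^2W^2/k$.

*Proof.* For the analysis, choose $\sigma$ at random too. Given the sample, let $\sigma_i=1$ with probability $(\theta^*_{e_i}-\ln l_{e_i})/w_{e_i}$, independently for each $i$. Then $\Delta=\theta^\sigma-\theta^*$ has mean zero.

Let $a\in[0,q]^E$ be the exponent vector of a monomial of $f$. The variable $\langle a,\Delta\rangle$ is a sum of $k$ independent centred variables, each confined to an interval of length $qW/k$. Hoeffding's lemma gives $\mathbb E\,e^{2\langle a,\Delta\rangle}\le e^{q^2W^2/(2k)}$. Summing over the monomials and using concavity of the logarithm,
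$$\mathbb E\,\varphi(\theta^*+2\Delta)\le\ln\mathbb E\,f(e^{\theta^*+2\Delta})\le\varphi(\theta^*)+\frac{q^2W^2}{2k}. \tag{2}$$

Convexity gives $\langle\nabla\varphi(\theta^*+\Delta),\Delta\rangle\le\varphi(\theta^*+2\Delta)-\varphi(\theta^*+\Delta)$. Therefore
$$0\le h(\theta^*)-h_\sigma(\theta^*)\le\varphi(\theta^*)-2\varphi(\theta^*+\Delta)+\varphi(\theta^*+2\Delta).$$
By Jensen's inequality, $\mathbb E\,\varphi(\theta^*+\Delta)\ge\varphi(\theta^*)$. With (2), the right-hand side has mean at most $q^2W^2/(2k)$. Markov's inequality finishes the proof. ∎

One obstacle remains: the consistent vectors need not form a convex set in logarithmic coordinates. We handle this by cutting the intervals into pieces on which the logarithm is almost affine. Given a rational $\delta\in(0,1]$, the procedure is as follows.

1. Draw the sample with $k=\lceil8q^2W^2/\delta\rceil$.
2. Choose a rational $\eta\in[\eta_0/2,\eta_0]$, where $\eta_0=\min\{1,\delta/(8qW)\}$. Cut each interval $[l_e,u_e]$ at the points $l_e(1+\eta)^j$. A *cell* is a choice of one piece for each transition.
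3. For a cell with left endpoints $l'_e$, define the affine map $\lambda(p)_e=\ln l'_e+p_e/l'_e-1$.
4. For each $\sigma$ and each cell that contains a consistent vector, maximize $h_\sigma(\lambda(p))$ to within $\delta/4$ over the consistent vectors of the cell.
5. Compute the acceptance probability of each resulting chain and return the best chain.

**Theorem 3.** Let $\mathcal B$ be a stable labelled IMC and let $L$ be given by a deterministic Rabin automaton with $q$ states. Outside the trivial cases above, the procedure returns an $M\in\mathcal B$ that, with probability at least $\frac23$, satisfies
$$\operatorname{logit}\Pr\nolimits_M[L]\ \ge\ \operatorname{logit}\hat P(\mathcal B,L)-\delta .$$
In particular, its error is at most $\delta/4$. It runs in time
$$2^{O(q^2W^2/\delta)}\cdot\mathrm{poly}(|\mathcal B|,|\mathcal A|,\log(1/\delta)).$$
Exchanging $f$ and $g$ gives the corresponding result for $\check P(\mathcal B,L)$.

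*Proof.* *Error.* Inside a cell, $x_e=\ln(p_e/l'_e)$ lies in $[0,\min\{\eta,w_e\}]$. So
$$0\le\lambda(p)_e-\ln p_e=e^{x_e}-1-x_e\le x_e^2\le\eta w_e .$$
Hence $|h_\sigma(\lambda(p))-h_\sigma(\ln p)|\le q\eta W\le\delta/8$.

Let $p^*$ be optimal. Take $\sigma$ from Lemma 2 and a cell containing $p^*$, and let $p$ be the vector that Step 4 finds for them. Then
$$h(\ln p)\ge h_\sigma(\ln p)\ge h_\sigma(\ln p^*)-\tfrac\delta8-\tfrac\delta4-\tfrac\delta8\ge h(\ln p^*)-\tfrac{3\delta}4 .$$

*Number of subproblems.* An interval with $w_e>0$ has at most $\lceil2w_e/\eta\rceil\le2^{2w_e/\eta}$ pieces. So there are at most $2^{2W/\eta}=2^{O(1+qW^2/\delta)}$ cells, and there are $2^k$ choices of $\sigma$.

*Cost of a subproblem.* The polynomials $f$ and $g$ can be evaluated at any positive rational vector in polynomial time. Indeed, normalizing the rows multiplies all forest weights by the same known factor. Fact 1 then gives $f+g$ as a determinant and $f/(f+g)$ as an absorption probability. Partial derivatives follow by interpolation in one variable. Step 4 thus maximizes an efficiently computable concave Lipschitz function over a rational polytope. The ellipsoid method does this in time polynomial in the encoding length and $\log(1/\delta)$ [22].

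*Precision.* All coordinates of $\theta^\sigma$ and $\lambda(p)$ are polynomially bounded. The first and second partial derivatives of $\varphi$ and $\psi$ are bounded by $q$ and $q^2$. So polynomially many bits determine $h_\sigma\circ\lambda$ to within $\delta/8$, which costs at most the remaining $\delta/4$. Drawing the sample to within total variation distance $\frac1{12}$ leaves a success probability of at least $\frac23$. ∎

### D. A matching lower bound

We now show that both $W^2$ and $1/\delta$ are needed in the exponent.

Take an instance of $\mathrm{GapCut}(D,\gamma)$ with vertex set $V$. List the endpoints of its edges as $v_1,\dots,v_{2m}$, so that the $j$-th edge is $\{v_{2j-1},v_{2j}\}$. Let $c_i\in\{1,\dots,D\}$ be the number of occurrences of $v_i$ among $v_1,\dots,v_i$.

For parameters $r$, $\varepsilon$ and $\beta$, build the following IMC.

- The initial state has label $\#$. With probability $\beta$ it moves to a state labelled $\mathsf{no}$, and otherwise to $\mathrm{in}_1$.
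- For $i\le 2m$, the state $\mathrm{in}_i$ has label $\mathsf a_{c_i}$ and moves to the block of $v_i$.
- The *block* of a vertex $v$ is a sequence of $r$ states with label $\bullet$, each with an $\varepsilon$-coin. The two outcomes of a coin are states labelled $\mathsf H$ and $\mathsf T$. Both move on to the next coin.
- The outcomes of the last coin move to $\mathrm{out}_{v,c}$, with $c$ uniform in $\{1,\dots,D\}$. This state has label $\mathsf b_c$.
- The state $\mathrm{out}_{v_i,c_i}$ moves to $\mathrm{in}_{i+1}$, or to a state labelled $\mathsf{yes}$ if $i=2m$.
- All other states $\mathrm{out}_{v,c}$, and the states labelled $\mathsf{yes}$ and $\mathsf{no}$, move to the initial state.

The chain has $n=\Theta(mr)$ states and returns to the initial state almost surely.

Call the word between two consecutive letters $\#$ a *round*. A round is *negative* if it is $\mathsf{no}$. It is *positive* if it is a sequence of factors
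$$\mathsf a_c\,(\bullet X)^+\,\mathsf b_c\ \mathsf a_{c'}\,(\bullet X')^+\,\mathsf b_{c'}\qquad\text{with }\{X,X'\}=\{\mathsf H,\mathsf T\}, \tag{3}$$
followed by $\mathsf{yes}$. The symbols $c,c',X,X'$ may differ from factor to factor.

Let $L_0$ say that a positive round occurs before any negative round. This ω-regular property depends only on the constant $D$.

Put $R=\frac r2\ln\rho$. The width is
$$W=4R|V|=\Theta(Rm),\qquad W\le8Rm.$$
Define $\beta$ by
$$\frac{1-\beta}{\beta}=\frac{(4^rD^2/2)^m}{\cosh(2R)^K}.$$
Since $\cosh(2R)=(\rho^r+\rho^{-r})/2$, the number $\beta$ is rational. Its length is polynomial in $m$, $r$ and the length of $\varepsilon$.

**Lemma 3.** Let $R\le\frac12$ and $r\ge2/\gamma$. Then $\operatorname{logit}\hat P(\mathcal B,L_0)$ is at least $\gamma mR^2/2$ if $\mathrm{mc}\ge K+\gamma m$, and at most $-\gamma mR^2$ if $\mathrm{mc}\le K-\gamma m$.

*Proof.* Fix a consistent chain. Let $H_v$ and $T_v$ be the probabilities that a pass through the block of $v$ shows only heads and only tails, respectively.

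The matching indices in (3) force a positive round to visit $\mathrm{in}_1,\dots,\mathrm{in}_{2m}$ in order. So a round is positive with probability
$$A=(1-\beta)\,D^{-2m}\prod_{\{u,v\}}(H_uT_v+T_uH_v),$$
where the product runs over the edges. Rounds are independent, so the odds of $L_0$ are $A/\beta$.

Write the probability of heads for a coin as $e^y/(2\cosh y)$. Its interval corresponds to $|y|\le R/r$. Let $Y_v\in[-R,R]$ be the sum of the numbers $y$ in the block of $v$. Then
$$H_uT_v+T_uH_v=\frac{2\cosh(Y_u-Y_v)}{4^r\prod\cosh y},$$
with the product over the $2r$ coins of the two blocks. Put $\Lambda=\ln\cosh(2R)$. Using $0\le\ln\cosh y\le y^2/2$, we obtain
$$\ln\frac A\beta=\sum_{\{u,v\}}\ln\cosh(Y_u-Y_v)-K\Lambda-\xi,\qquad0\le\xi\le\frac{mR^2}{r}.$$

The sum is convex in $Y$, so its maximum over $[-R,R]^V$ is attained in $\{-R,R\}^V$. At such a point, an edge contributes $\Lambda$ if it is cut and $0$ otherwise. Hence
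$$(\mathrm{mc}-K)\Lambda-\frac{mR^2}r\ \le\ \operatorname{logit}\hat P(\mathcal B,L_0)\ \le\ (\mathrm{mc}-K)\Lambda .$$
Finally, $\ln\cosh x\ge x^2/4$ for $|x|\le1$, so $\Lambda\ge R^2$. Both claims follow. ∎

**Theorem 4.** Assume Gap-ETH. No randomized algorithm approximates $\hat P(\mathcal B,L_0)$ on coin IMC in any of the following ways:

1. to within $\frac13$ in time $2^{o(W^2)}\cdot\mathrm{poly}(|\mathcal B|)$;
2. to within a given $\delta$ in time $2^{o(1/\delta)}\cdot\mathrm{poly}(|\mathcal B|)$, on instances with $W\le1$;
3. to within $\frac13$ in polynomial time on $\varepsilon(n)$-coin IMC, for any function with $\varepsilon(n)\,n/\sqrt{\log n}\to\infty$.

The same holds for $\check P$ and the complement of $L_0$.

*Proof.* Take $c$ and $\gamma$ from Fact 2(2), and assume that $m$ is large. In each case we prescribe $R$ up to a factor of 2, which a rational $\varepsilon$ with $O(\log(mr))$ bits achieves.

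(1) Let $r=\lceil2/\gamma\rceil$ and $R\in[R_0,2R_0]$, where $R_0=\sqrt{6/(\gamma m)}$. By Lemma 3, the log-odds are at least $3$ or at most $-6$. So $\hat P$ is above $0.95$ or below $0.05$. Since $W^2=\Theta(m)$, the algorithm would solve GapCut in time $2^{o(m)}$.

(2) Keep this $r$ and take $R\in[\frac1{16m},\frac1{8m}]$. Then $W\le1$, and the two cases lie on opposite sides of $\frac12$, at distance $\Omega(1/m)$ from it. A suitable $\delta=\Theta(1/m)$ would again solve GapCut in time $2^{o(m)}$.

(3) Take $R$ as in (1) and $r=\lceil2^{\kappa m}\rceil$, for a constant $\kappa>0$. The instance has size $2^{O(\kappa m)}$, and $\log_2 n\ge\kappa m$. Its coins have half-width at most
$$R/r=O(\sqrt m/n)=O\big(\sqrt{(\log n)/\kappa}\,/\,n\big),$$
which is below $\varepsilon(n)$ for large $m$. The algorithm would solve GapCut in time $2^{O(\kappa m)}$. This is below $2^{cm}$ if $\kappa$ is small enough.

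For an IMC, the lower bound for the complement of $L_0$ is $1-\hat P(\mathcal B,L_0)$, which gives the last claim. ∎

**Corollary 2.** For every fixed property, both bounds of a stable IMC can be approximated to within $W^2/\log n$ in randomized polynomial time. Under Gap-ETH, error $o(1)\cdot W^2/\log n$ as $n\to\infty$ is impossible for $\hat P(\cdot,L_0)$.

*Proof.* If $W^2\ge\log n$, the first claim is trivial. Otherwise apply Theorem 3 with $\delta=\Theta(W^2/\log n)$. For the second claim, the instances in part (3) have $W^2/\log n=O(1/\kappa)$. The error on them would therefore tend to zero, and the same contradiction follows. ∎

### E. Adding a controller

In Lemma 3, the two ways of cutting an edge are added, which cancels the first-order terms. A controller can instead select the better of the two. The maximum cut then appears at first order.

**Theorem 5.** There are a fixed ω-regular property $L_1$ and constants $c,C>0$ such that approximating $\hat P(\mathcal B,L_1)$ is NP-hard

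1. to within $cW_0$ on coin BMDP of width at most $W_0$, for every fixed $W_0\in(0,1]$;
2. to within $\frac13$ on $(C/n)$-coin BMDP.

*Proof.* Take $\gamma$ from Fact 2(1), and use the construction above with $r=1$. In front of each $\mathrm{in}_i$ with odd $i$, insert a state labelled $?$ with two actions. They lead surely to states labelled $\mathsf h$ and $\mathsf t$, and both of these move to $\mathrm{in}_i$.

Define $L_1$ like $L_0$, except that each factor (3) must be preceded by $?\,\mathsf h$ if $X=\mathsf H$ and by $?\,\mathsf t$ if $X=\mathsf T$. The controller thus announces both outcomes before the coins are tossed. Redefine $\beta$ by $(1-\beta)/\beta=(4D^2)^m\rho^{-K}$.

Fix a consistent MDP. Whatever the history, a round is negative with probability $\beta$ and positive with probability at most
$$A=(1-\beta)\,D^{-2m}\prod_{\{u,v\}}\max\{H_uT_v,\,T_uH_v\}.$$
A positional policy attains $A$ in every round, so the optimal odds are $A/\beta$. Since now $\rho=e^{2R}$, the computation in Lemma 3 gives
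$$\ln\frac A\beta=\sum_{\{u,v\}}|Y_u-Y_v|-2RK-\xi,\qquad0\le\xi\le mR^2 .$$
By convexity, the maximum of the sum is $2R\cdot\mathrm{mc}$. For $R\le\gamma$, the value $\operatorname{logit}\hat P$ is therefore at least $\gamma mR$ in one case and at most $-2\gamma mR$ in the other. Both choices of $R$ below satisfy $R\le\gamma$ for large $m$.

For (1), take $R\in[\frac{W_0}{16m},\frac{W_0}{8m}]$. Then $W\le W_0$, and the two cases lie on opposite sides of $\frac12$, at distance at least $\gamma W_0/80$ from it. So $c=\gamma/100$ works.

For (2), take $R\in[\frac3{\gamma m},\frac6{\gamma m}]$. Then $\hat P$ is above $0.95$ or below $0.05$, and $\varepsilon\le R=O(1/n)$. ∎

**Remark 1.** By Corollary 1 and Theorem 5, the product algorithm of [1] has the optimal order of error for labelled BMDP, unless P = NP. In particular, no running time of the form $F(q,W,\delta)\cdot\mathrm{poly}$ is possible with a controller, unless P = NP (or NP ⊆ BPP, for randomized algorithms).

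## V. Case Study

We illustrate the error of the product with a version of von Neumann's procedure for removing the bias of a coin [14]. An IMC passes repeatedly through one block of $r$ $\varepsilon$-coins, with a separator between passes. A fixed automaton groups the passes into consecutive pairs. It accepts if the pair "all heads, then all tails" occurs before the pair "all tails, then all heads".

With constant probabilities, the two pairs are equally likely. Both satisfiability bounds are therefore exactly $\frac12$.

In the product, the coins may favour heads in the first pass and tails in the second. This maximizes the probability of the accepting pair and minimizes that of the rejecting pair. The upper bound of the product thus has odds $\rho^{2r}=e^W$, and by symmetry its lower bound has odds $e^{-W}$.

**Table II. Values for the interval $[0.49,0.51]$, rounded**

| $r$ | $W$ | true bounds | bounds of the product |
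|---|---|---|---|
| 1 | 0.08 | 0.50, 0.50 | 0.48, 0.52 |
| 10 | 0.80 | 0.50, 0.50 | 0.31, 0.69 |
| 50 | 4.00 | 0.50, 0.50 | 0.02, 0.98 |

For small $W$, the error is $W/4-O(W^3)$. The linear order in Corollary 1 is thus attained, and Corollary 2 improves on the product for IMC.

## VI. Conclusion

For stable models and fixed properties, we have determined how far polynomial time can improve on the product construction for the upper bound. The optimal error has order $W$ with a controller, unless P = NP. It has order $W^2/\log n$ without one, under Gap-ETH. With acceptance on states, logarithmic width makes the lower bound exactly computable in polynomial time.

Our results leave open the exact problem for widths between $\log n$ and $n^{\alpha}$. They also do not determine the best polynomial-time error for the lower bound of a labelled BMDP with a controller.
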